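# The computational limits of state-to-output decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the complexity of the nine state-to-output decoupling problems of Garone, Ntogramatzidis and Padula, in which a state feedback must distribute the closed-loop modes of a right invertible system among its outputs. In their setting, which admits complex zeros but no Jordan chains, one of the nine problems is NP-hard. If the real minimum-phase zeros and the real unobservable modes may form chains of length two, four are NP-hard. With length three, eight are. In each setting we solve all the remaining problems in polynomially many arithmetic operations, given the minimum-phase zeros. The lower bounds hold for square minimal systems, and exclude efficiently evaluated dimension conditions of Rado type unless NP = coNP. We also give a system with 12 states and triple real zeros for which the solvability of one of the problems is described by no system of linear inequalities in the numbers of modes.

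## 1 Introduction

A state feedback can select closed-loop eigenvectors as well as eigenvalues, and so decide which modes appear in which output [2]. In [3] this freedom was combined with Rado's theorem [4] to characterize globally monotonic tracking. Garone, Ntogramatzidis and Padula [1] extended the method to any number of modes per output. They formulated nine problems, 1A to 3C, and gave solvability conditions for real zeros as inequalities on the dimensions of sums of subspaces.

Two limitations remain in [1]. First, when the zeros are complex, the conditions for six problems begin with an existential quantifier: one has to guess how many modes each complex zero contributes. Second, Jordan chains are excluded, in the expectation that they can be handled by enlarging the subspaces involved [1, Remark 2]. Later work [5] clarified how the underlying subspaces depend on the eigenvalues, but did not address these questions.

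We determine how far both limitations can be removed. The relevant parameter is the *depth* (Definition 2), which bounds the length of the real Jordan chains in the minimum-phase zero structure and in the unobservable part of the closed loop. Depth 1 is the setting of [1].

| Problems | Depth 1 | Depth 2 | Depth 3 or more |
|---|---|---|---|
| 2C | **NP-hard** | NP-hard | NP-hard |
| 1A, 2A, 3A | polynomial | **NP-hard** | NP-hard |
| 1B, 2B, 3B, 1C | polynomial | polynomial | **NP-hard** |
| 3C | polynomial | polynomial | polynomial |

Here "polynomial" counts arithmetic operations, with the minimum-phase zeros given. The lower bounds remain true if the closed loop may have any Jordan structure. Apart from the one for Problem 3B, they use only minimum-phase systems.

Thus the quantifier of [1] can be eliminated from five of its six problems, but not from Problem 2C unless NP = coNP. Among the polynomial entries, those of Problems 1A–3A follow from [1] and standard algorithms. Those of Problems 1B–3B and 1C require linear matroid parity in place of Rado's theorem.

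To our knowledge, no complexity lower bound for these problems has been published. Known hardness results in linear feedback design concern, for example, bounded gains [6] or static output feedback [7, 8, 9]. Here the whole state is measured and the gain is unconstrained. The difficulty lies in choosing which part of the zero dynamics to hide or to show. A related link between invariant subspaces and scheduling was found by Bart and Kroon [10]. Two of our reductions adapt the dummy jobs of Lenstra, Shmoys and Tardos [11].

**Notation.** The imaginary unit is $\imath$, the canonical basis vectors are $e_i$, and $\mathbb C_g$ is the open left half-plane. Spectra are multisets, and $\sigma(A\,|\,\mathcal J)$ is the spectrum on an invariant subspace or quotient $\mathcal J$. The smallest $A$-invariant subspace containing $b$ is $\langle A\,|\,b\rangle$. Real subspaces are identified with their complexifications when needed.

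## 2 Problem statements

Consider the system
$$\Sigma:\quad \dot x=Ax+Bu,\qquad y=Cx+Du,$$
with $x\in\mathcal X=\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and its Rosenbrock matrix
$$P(\lambda)=\begin{bmatrix}A-\lambda I&B\\ C&D\end{bmatrix}.$$
Let $\mathcal Z$ be the set of invariant zeros and $\mathcal Z_g=\mathcal Z\cap\mathbb C_g$. We keep the standing assumption of [1].

**Assumption 1.** $\Sigma$ is right invertible and stabilizable, and $0\notin\mathcal Z$.

Any stabilizing feedback $F$ can then be completed by a feedforward gain that tracks constant references, so only $F$ matters. Put $A_F=A+BF$ and $C_F=C+DF$. Let $\mathcal N_i$ be the subspace that is unobservable from output $i$ in closed loop, and put
$$\mathcal N=\bigcap_j\mathcal N_j,\qquad \mathcal X_i=\bigcap_{j\ne i}\mathcal N_j .$$

**Definition 1.** The feedback $F$ achieves *state-to-output decoupling* if $\sigma(A_F)\subset\mathbb C_g$ and the natural injection $\mathcal X/\mathcal N\to\bigoplus_i\mathcal X/\mathcal N_i$ is onto.

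This is the formulation of [1, Theorem 1]: the set of free output responses is the product of its $p$ scalar projections. It implies
$$\mathcal X/\mathcal N=\mathcal X_1/\mathcal N\oplus\dots\oplus\mathcal X_p/\mathcal N. \tag{1}$$
The modes *visible* from output $i$ are $\Lambda_i(F)=\sigma(A_F\,|\,\mathcal X_i/\mathcal N)$. The *hidden* modes are $\Lambda_0(F)=\sigma(A_F\,|\,\mathcal N)$.

Given integers $\nu_1,\dots,\nu_p\ge 0$ with sum at most $n$, we ask for a decoupling $F$ with one of the following properties.

**Problem 1.** Exactly $\nu_i$ modes are visible from output $i$, and none of them is in $\mathcal Z$.

**Problem 2.** Exactly $\nu_i$ modes are visible from output $i$.

**Problem 3.** At most $\nu_i$ modes are visible from output $i$.

Each problem has three cases.

- In case **C** nothing more is prescribed.
- In case **B** we are given self-conjugate sets $\Lambda_i\subset\mathbb C_g$ of $\nu_i$ distinct numbers, $i=1,\dots,p$. We require $\Lambda_i(F)=\Lambda_i$, or $\Lambda_i(F)\subseteq\Lambda_i$ in Problem 3.
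- In case **A** we are also given a self-conjugate multiset $\Lambda_0\subset\mathbb C_g$. We require in addition that $\sigma(A_F)$ be the multiset union of $\Lambda_0,\dots,\Lambda_p$.

Let $\mathcal V^\star$ be the largest output-nulling subspace and $\mathcal R^\star$ the reachability subspace on it. Let $\mathcal V_g^\star$ be the subspace of states from which the output can be held at zero with an exponentially decaying state. Every friend of $\mathcal V^\star$ induces the same map on $\mathcal V^\star/\mathcal R^\star$, and its eigenvalues are the invariant zeros [12, Chapter 7]. Its restriction to $\mathcal V_g^\star/\mathcal R^\star$ is the *minimum-phase zero structure*.

**Definition 2.** A linear map has *depth* $\ell\in\{1,2,\dots\}$ if its non-real eigenvalues are semisimple and its real eigenvalues have Jordan blocks of size at most $\ell$. Every map has depth $\infty$. A problem is posed *at depth* $\ell$ when:

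1. the minimum-phase zero structure has depth $\ell$;
2. $F$ must be such that $A_F|\mathcal N$ has depth $\ell$, and $\mathcal N$ has an $A_F$-invariant complement on which $A_F$ is diagonalizable over $\mathbb C$.

As in [1], we regard $\mathcal Z_g$ as known. A problem is *polynomial* if it can be decided, and a solution found, with polynomially many arithmetic operations and comparisons. NP-hardness has its usual meaning. Our hard instances have integer matrices, and Gaussian integer zeros and assigned eigenvalues, all of magnitude $O(n)$.

## 3 Geometric preliminaries

For $i\ge1$, let $\mathcal K_i(\lambda)$ be the space of pairs $(v,w)$ such that
$$P(\lambda)\begin{bmatrix}v\\ w\end{bmatrix}=\begin{bmatrix}0\\ \delta e_i\end{bmatrix} \tag{2}$$
for some scalar $\delta=\delta(v,w)$. Let $\mathcal R_i(\lambda)$ be the space of the corresponding vectors $v$, and let $\mathcal R_0(\lambda)$ be the space obtained by imposing $\delta=0$. Write $\mathcal R_i^\star$ for the subspace $\mathcal R^\star$ of the system with output $i$ deleted, and $\mathcal R_0^\star=\mathcal R^\star$.

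**Lemma 1.**

(i) *Let $\lambda\notin\mathcal Z$. Then $\delta\not\equiv0$ on $\mathcal K_i(\lambda)$ for $i\ge1$, and $\mathcal R_i(\lambda)\subseteq\mathcal R_i^\star$ for $i\ge 0$. For any $n$ distinct reals $\mu_k\notin\mathcal Z$ we have $\mathcal R_i^\star=\sum_k\mathcal R_i(\mu_k)$.*

(ii) *An $A_F$-invariant subspace $\mathcal V\subseteq\ker C_F$ whose spectrum avoids $\mathcal Z$ lies in $\mathcal R^\star$.*

(iii) *$\mathcal R_i(z)\subseteq\mathcal V_g^\star+\mathcal R_i^\star$ for all $z\in\mathbb C_g$ and $i\ge1$.*

*Proof.* (i) Outside $\mathcal Z$ the matrix $P(\lambda)$ has full row rank, and keeps it when a row is deleted. This proves the first claim, and shows that deleting an output creates no zeros. The other claims are the Moore–Laub description of $\mathcal R^\star$ [13, Proposition 4], applied to each of these systems.

(ii) Extend $F|\mathcal V$ to a friend of $\mathcal V^\star$. The spectrum on $(\mathcal V+\mathcal R^\star)/\mathcal R^\star$ both lies in $\mathcal Z$ and avoids it, so this quotient is zero.

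(iii) Let $(v,w)$ satisfy (2) at $z$. By right invertibility, (2) has a rational solution $(v(\lambda),w(\lambda))$ with the same constant $\delta$. Let $(v_k,w_k)$ be its Laurent coefficients at $z$. By (i), every $v_k$ lies in $\mathcal R_i^\star$.

Put $(\tilde v_0,\tilde w_0)=(v_0-v,w_0-w)$, and $(\tilde v_k,\tilde w_k)=(v_k,w_k)$ for $k<0$. Comparing coefficients gives
$$P(z)\begin{bmatrix}\tilde v_k\\ \tilde w_k\end{bmatrix}=\begin{bmatrix}\tilde v_{k-1}\\ 0\end{bmatrix},\qquad k\le0 .$$
Hence the finite sum $e^{zt}\sum_{j\ge0}\tilde v_{-j}t^j/j!$ is a decaying state trajectory with zero output. Therefore $v_0-v\in\mathcal V_g^\star$. ∎

We build feedbacks from two kinds of *blocks*, each with an eigenvalue $\lambda\in\mathbb C_g$, $\operatorname{Im}\lambda\ge0$.

- A *visible block* for output $i$ is a pair $(v,w)\in\mathcal K_i(\lambda)$ with $\delta\ne0$.
- A *hidden block* of length $d$ is a sequence $(v_k,w_k)$, $k=1,\dots,d$, with $(A-\lambda I)v_k+Bw_k=v_{k-1}$ and $Cv_k+Dw_k=0$, where $v_0=0$.

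If $\lambda$ is real, the vectors are taken real, and the *columns* of the block are its state vectors. Otherwise the columns are the real and imaginary parts of the state vectors, and the block also accounts for $\bar\lambda$. The next lemma is Moore's construction [2].

**Lemma 2.** *A decoupling feedback satisfying item 2 of Definition 2, with $\Lambda_i(F)=\Lambda_i$ for $i=0,\dots,p$, exists if and only if $\Lambda_1,\dots,\Lambda_p$ each have distinct entries and $\mathcal X$ has a basis formed by the columns of:*

- *one visible block for each $i\ge1$ and each $\lambda\in\Lambda_i$ with $\operatorname{Im}\lambda\ge0$;*
- *hidden blocks, of lengths permitted at depth $\ell$, whose eigenvalues make up $\Lambda_0$.*

*Proof.* Given the basis, define the real matrix $F$ by $Fv=w$ on all blocks. Each block spans an $A_F$-invariant subspace. Output $i$ vanishes on all blocks but its own. It observes the whole span of its own blocks, since their eigenvalues are distinct and $\delta\neq0$. This proves sufficiency.

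Conversely, a real Jordan basis of $A_F|\mathcal N$ gives the hidden blocks. By (1), the invariant complement $\mathcal Y$ is the direct sum of the subspaces $\mathcal Y\cap\mathcal X_i$. On each of these, $A_F$ is diagonalizable and observable from one scalar output. Its eigenvalues there are thus distinct, and its eigenvectors give visible blocks. ∎

### 3.1 Preliminaries on the selection of vectors and pairs

**Lemma 3.** *In an invertible matrix, each of the following replacements can be made so as to preserve invertibility.*

(a) *A column in the span of a set $S$ is replaced by a member of $S$.*

(b) *Two columns $(a(\xi),b(\xi))$, where $a,b$ are linear on a real space with basis $\xi_1,\dots,\xi_d$, are replaced by a* test pair*, that is, by their value at some $\xi_j$ or $\xi_j+\xi_k$.*

(c) *Two columns lying in complex subspaces $\mathcal S$ and $\bar{\mathcal S}$ are replaced by $v,\bar v$ with $v\in\mathcal S$.*

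*Proof.* Fix the other columns. In (a) the determinant is a nonzero linear form. In (b) it is a nonzero quadratic form in $\xi$, and such a form is determined by its values at the points $\xi_j$ and $\xi_j+\xi_k$. In (c), which is due to Kimura [14], write the columns as $x,\bar y$. The determinant is sesquilinear in $(x,y)$, so by polarization one of the four vectors $v=x+\imath^k y$ works. ∎

**Theorem 1** (Lovász [15, 16]; see also [17]). *Let $(a_j,b_j)$ be finitely many pairs of vectors in $\mathbb C^N$. Some union of these pairs is a basis of $\mathbb C^N$ if and only if*
$$\det\sum_j x_j\,(a_jb_j^{\top}-b_ja_j^{\top})\not\equiv0 \tag{3}$$
*as a polynomial in the $x_j$. This can be decided, and such a basis found, in polynomially many arithmetic operations.*

**Lemma 4.** *Let $S_1,\dots,S_k,E$ be finite subsets of $\mathbb C^n$, and let $\Pi$ be a finite set of pairs of vectors. It is a polynomial problem to find a basis formed by one vector of each $S_j$, some vectors of $E$ and some pairs of $\Pi$, or to decide that none exists.*

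*Proof.* If $n-k$ is odd, any such basis uses a vector of $E$, so we may append $S_{k+1}=E$. Hence assume that $n-k$ is even, so that an even number of vectors come from $E$.

Apply Theorem 1 in $\mathbb C^{n+k}$ to the pairs $(s,e_{n+j})$ with $s\in S_j$, the pairs of $\Pi$, and all pairs of vectors of $E$. A basis made of these pairs contains each $e_{n+j}$ exactly once. Deleting these $k$ vectors gives a basis of the required form, and every such basis arises in this way. ∎

## 4 Solution of the polynomial cases

### 4.1 Problems 1A–3A, 1B–3B and 1C

**Theorem 2.** *Problems 1B, 2B, 3B and 1C are polynomial at depths 1 and 2. Problems 1A, 2A and 3A are polynomial at depth 1.*

*Proof.* We reduce the basis problem of Lemma 2 to Lemma 4.

*Unassigned hidden modes.* Fix $n$ distinct negative numbers $\mu_k\notin\mathcal Z$. Let $E_0$ be a union of real bases of the spaces $\mathcal R_0(\mu_k)$ and $\mathcal R_0(z)$, for real $z\in\mathcal Z_g$. Let $\Pi_0$ consist of the test pairs of the following linear families:

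- the pairs $(\operatorname{Re}v,\operatorname{Im}v)$ with $v\in\mathcal R_0(z)$, for each non-real $z\in\mathcal Z_g$;
- at depth 2 only, the hidden blocks of length two, for each real $z\in\mathcal Z_g$.

These sets have polynomial size, and their members are hidden blocks.

Conversely, take a basis as in Lemma 2. Its hidden blocks with eigenvalues outside $\mathcal Z$ lie in $\mathcal R^\star\subseteq\operatorname{span}E_0$, by Lemma 1. Every other hidden block has at most two columns. By Lemma 3(a) and (b), all hidden blocks can be replaced in turn by members of $E_0$ and $\Pi_0$.

*Problems 1B and 2B.* Reject the instance if $\delta\equiv0$ on $\mathcal K_i(\lambda)$ for some $\lambda\in\Lambda_i$. In Problem 1, also reject it if some $\Lambda_i$ with $i\ge1$ meets $\mathcal Z$. Otherwise take $E=E_0$, $\Pi=\Pi_0$, and one set $S$ for each $i\ge 1$ and $\lambda\in\Lambda_i$. This set is a basis of $\mathcal R_i(\lambda)$, real if $\lambda$ is real.

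A solution gives a selection: replace each visible pair $(\operatorname{Re}v,\operatorname{Im}v)$ by $(v,\bar v)$ and apply Lemma 3(a). Given a selection, apply Lemma 3(c) to each conjugate pair of sets and return to real and imaginary parts. Then perturb each $(v,w)$ inside $\mathcal K_i(\lambda)$ so that $\delta\ne0$. A small perturbation preserves the basis, and Lemma 2 applies.

*Problem 1C.* For each $i$ and $j\le\nu_i$, choose a set $M_{ij}$ of $n$ negative numbers outside $\mathcal Z$, with all these sets disjoint. Let $S_{ij}$ be a union of real bases of $\mathcal R_i(\mu)$, $\mu\in M_{ij}$. Take $E=E_0$ and $\Pi=\Pi_0$.

By Lemma 1(i), $S_{ij}$ spans $\mathcal R_i^\star$, which contains the $\nu_i$ visible columns of output $i$ in any solution. So a solution gives a selection. Conversely, a selection uses distinct eigenvalues for each output, and gives a solution after the same perturbation.

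*Problem 3B.* Use no sets $S$. Enlarge $E_0$ by real bases of $\mathcal R_i(\lambda)$ for real $\lambda\in\Lambda_i$. Enlarge $\Pi_0$ by the test pairs of $(\operatorname{Re}v,\operatorname{Im}v)$, $v\in\mathcal R_i(\lambda)$, for $\lambda\in\Lambda_i$ with $\operatorname{Im}\lambda>0$. By Lemma 3, a solution gives a selection.

A selection may contain several pairs $(v,w)$ from the same $\mathcal K_i(\lambda)$. An invertible linear recombination of them, real if $\lambda$ is real, leaves at most one with $\delta\ne0$. The others are hidden blocks of length one, so Lemma 2 applies.

*Problems 1A–3A at depth 1.* Take $E=\Pi=\varnothing$, and one set $S$, a basis of $\mathcal R_i(\lambda)$, for each $i\ge0$ and each entry $\lambda$ of $\Lambda_i$. For 1A and 2A, argue as for 1B and 2B. For 3A, omit the rejection tests and the perturbation. Indeed, an entry of $\Lambda_i$ may now be either visible or hidden, and $\mathcal R_i(\lambda)$ contains the vectors of both kinds. ∎

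Apart from the elementary rejection tests, solvability is therefore expressed by the single condition (3), built from the data.

### 4.2 Problem 3C

**Theorem 3.** *At every depth, Problem 3C is polynomial. It is solvable if and only if*
$$\dim\Big(\mathcal V_g^\star+\sum_{i\in I}\mathcal R_i^\star\Big)\ge n-\sum_{i\notin I}\nu_i\qquad\text{for all }I\subseteq\{1,\dots,p\}. \tag{4}$$

*Proof.* In a solution, the hidden columns lie in $\mathcal V_g^\star$. By Lemma 1(iii), the at most $\nu_i$ visible columns of output $i$ lie in $\mathcal V_g^\star+\mathcal R_i^\star$. This gives (4).

Conversely, let $d=n-\dim\mathcal V_g^\star$ and $k=\sum_i\nu_i$. We use the defect form of Rado's theorem (see [1, Section 3.1]): one can draw $d$ independent vectors from distinct members of a family of $k$ sets if and only if any $s\ge0$ of the sets span at least $d-k+s$ dimensions. By (4), the sets $S_{ij}$ above satisfy this modulo $\mathcal V_g^\star$. The vectors drawn lie outside $\mathcal V_g^\star$, so they have $\delta\ne0$.

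Now take a friend of $\mathcal V^\star$ with distinct negative eigenvalues outside $\mathcal Z$ on $\mathcal R^\star$. Its closed-loop map on $\mathcal V_g^\star$ has the depth of the minimum-phase zero structure. A real Jordan basis of this map supplies the hidden blocks of Lemma 2.

For the algorithm, reject if $k<d$. Otherwise adjoin $k-d$ new coordinates to $\mathcal X/\mathcal V_g^\star$, add their unit vectors to every $S_{ij}$, and apply Lemma 4 with $E=\Pi=\varnothing$. ∎

**Remark 1.** With real assigned eigenvalues, Problem 3B is also polynomial at every depth. It is solvable if and only if $\mathcal V_g^\star$ and the spaces $\mathcal R_i(\lambda)$, $\lambda\in\Lambda_i$, span $\mathcal X$. Indeed, each $\mathcal R_i(\lambda)$ has dimension at most one modulo $\mathcal V_g^\star$, so the construction above applies.

### 4.3 Certificates of solvability

**Lemma 5.** *If $\Sigma$ is rational, and $\mathcal Z_g$ and the assigned eigenvalues lie in $\mathbb Q+\imath\mathbb Q$, then all nine problems are in NP at every depth.*

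*Proof.* Take a basis as in Lemma 2, and consider the blocks whose eigenvalue is neither a zero nor assigned. By Lemmas 1 and 3(a), followed by a perturbation, their columns can be replaced by one-column blocks of the same kind. The new eigenvalues can be taken to be distinct, unused negative integers of polynomial size.

Each block now ranges over a real vector space with a rational basis of polynomial size. Multiply the determinant of all the columns by the factors $|\delta|^2$ of the visible blocks. The result is a nonzero polynomial of degree at most $3n$ in the coordinates. It is therefore nonzero at a point with coordinates in $\{0,\dots,3n\}$. The blocks at this point form a certificate. ∎

The hardness results below are thus NP-completeness results for such data.

## 5 Systems with prescribed zero dynamics

Given $H\in\mathbb R^{n\times n}$, $B=[\,b_1\ \cdots\ b_p\,]$ and $C\in\mathbb R^{p\times n}$, consider the square invertible system
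$$\Sigma=(H+BC,\ B,\ C,\ I). \tag{5}$$
With $K=C+F$ we have $A_F=H+BK$ and $C_F=K$, so solvability does not depend on $C$. Moreover $\mathcal V^\star=\mathcal X$, $\mathcal R^\star=\{0\}$, and the zero structure is $H$. The hidden blocks are the stable Jordan chains of $H$. Up to scaling, the visible blocks for output $i$ are the solutions of
$$(\lambda I-H)v=b_i. \tag{6}$$

In all our constructions $H$ is nonsingular and $(H,B)$ is reachable, so Assumption 1 holds. Also, $H$ is in real Jordan form with at most $p$ blocks per eigenvalue. Let row $j$ of $C$ be the sum, over the eigenvalues, of one eigenvector coordinate from the $j$-th block, where that block exists. Then $(C,H)$ is observable and (5) is minimal.

Put $\mathcal G_i=\langle H\,|\,b_i\rangle$.

**Lemma 6.** *Let $F$ decouple (5), with any closed-loop Jordan structure. Then $\mathcal N$ is $H$-invariant and $A_F|\mathcal N=H|\mathcal N$. The image of $\mathcal X_i$ in $\mathcal X/(\mathcal N+\mathcal G_i)$ is $H$-invariant, with spectrum contained in $\Lambda_i(F)$. In particular,*
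$$\Lambda_i(F)\cap\mathcal Z=\varnothing\quad\Longrightarrow\quad\mathcal X_i\subseteq\mathcal N+\mathcal G_i. \tag{7}$$

*Proof.* The first claim follows from $K\mathcal N=\{0\}$. For $x\in\mathcal X_i$ the vector $Kx$ is a multiple of $e_i$, so $A_Fx-Hx\in\mathcal G_i$. Hence the natural map $\mathcal X_i/\mathcal N\to\mathcal X/(\mathcal N+\mathcal G_i)$ intertwines $A_F$ and $H$. Its image is invariant, with spectrum contained in both $\Lambda_i(F)$ and $\sigma(H)$. ∎

We reduce from three-dimensional matching, which is NP-complete [18]. An instance consists of disjoint sets $T_1,T_2,T_3$ of size $q$ and triples $\tau_1,\dots,\tau_r\in T_1\times T_2\times T_3$. A *perfect matching* is a set $M$ of $q$ indices whose triples cover all $3q$ elements.

We write $\alpha,\beta,\gamma$ for elements of $T_1,T_2,T_3$, and $d(\cdot)$ for the number of triples containing an element. Discarding trivial instances and listing each triple twice, we may assume $d(\cdot)\ge2$.

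Each triple will have its own summand of $\mathcal X$, and different summands will have disjoint spectra. Every $H$-invariant subspace then splits along the summands. In particular, reachability can be checked on each summand, where it will be immediate.

In each reduction, a perfect matching yields a solution of the stated depth, while a solution with *any* Jordan structure yields a perfect matching. The lower bounds therefore persist at larger depths, and when item 2 of Definition 2 is dropped.

## 6 The complex case: Problem 2C

**Theorem 4.** *Problem 2C is NP-hard at depth 1. This holds for minimal, square, minimum-phase systems with semisimple non-real zeros of multiplicity two, with all $\nu_i\in\{1,2\}$ and no hidden modes.*

*Proof.* Let $\mathcal X=\bigoplus_{k=1}^r(\mathcal P_k\oplus\mathcal Q_k)$, where $\mathcal P_k$ and $\mathcal Q_k$ are planes with bases $f_k,f_k'$ and $g_k,g_k'$. On both planes let $H$ have the matrix
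$$\begin{bmatrix}-k&-1\\ 1&-k\end{bmatrix},$$
with eigenvalues $z_k=-k+\imath$ and $\bar z_k$. Put $\mathcal Q=\bigoplus_k\mathcal Q_k$. The outputs are as follows.

| Outputs | $b_i$ | $\nu_i$ |
|---|---|---|
| $2r$ *guards* | $\sum_k g_k$ | 1 |
| $d(\alpha)-1$ *absorbers* for each $\alpha$ | $\sum_{k:\,\alpha\notin\tau_k}g_k$ | 2 |
| one for each $\beta$ | $\sum_{k:\,\beta\in\tau_k}f_k$ | 1 |
| one for each $\gamma$ | $\sum_{k:\,\gamma\in\tau_k}f_k'$ | 1 |

The $\nu_i$ add up to $2r+2(r-q)+2q=n$.

*From a solution to a matching.* We have $\mathcal N=\{0\}$. An output with $\nu_i=1$ has a real mode, which is not a zero, so $\mathcal X_i\subseteq\mathcal G_i$ by (7). The $2r$ independent lines $\mathcal X_i$ of the guards therefore span $\mathcal Q$. By (1), the other $\mathcal X_i$ project injectively onto the summands of a direct decomposition of $\mathcal X/\mathcal Q\cong\bigoplus_k\mathcal P_k$.

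Let $i$ be an absorber of $\alpha$. Since $\mathcal G_i\subseteq\mathcal Q$, Lemma 6 shows that the projection of $\mathcal X_i$ is an $H$-invariant plane with spectrum $\Lambda_i(F)$. It thus equals some $\mathcal P_k$, which we call *occupied*, and $z_k\in\Lambda_i(F)$.

Let $v\in\mathcal X_i$ be an eigenvector of $A_F$ for $z_k$. Then $Kv=\delta e_i$, with $\delta\neq0$ because $\mathcal N=\{0\}$. Hence $b_i\in\operatorname{im}(z_kI-H)$. The $\mathcal Q_k$-component of this image is the eigenline for $\bar z_k$, which does not contain the real vector $g_k$. So $g_k$ does not occur in $b_i$, that is, $\alpha\in\tau_k$.

The absorbers of $\alpha$ thus occupy all but one of the $d(\alpha)$ planes with $\alpha\in\tau_k$. The set $M$ of unoccupied indices has $q$ elements, and its triples cover $T_1$. For the output of $\beta$, the line $\mathcal X_i$ lies in $\bigoplus_{k:\,\beta\in\tau_k}\mathcal P_k$, but not in the sum of the occupied planes. So $\beta$ is covered by $M$. The same holds for each $\gamma$, and $M$ is a perfect matching.

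*From a matching $M$ to a solution.* Give the guards the eigenvalues $-1,\dots,-2r$. In an eigenbasis of $H|\mathcal Q$, their vectors (6) form a Cauchy matrix with rows scaled by nonzero numbers. They are therefore a basis of $\mathcal Q$.

Assign the indices $k\notin M$ bijectively to the absorbers, giving $k$ to an absorber $i$ of the element $\alpha\in\tau_k$. Since $b_i$ has no $\mathcal Q_k$-component, (6) has a solution $v'\in\mathcal Q$ at $\lambda=z_k$. The vector $f_k-\imath f_k'$ lies in $\ker(z_kI-H)$, so $v'+f_k-\imath f_k'$ is also a solution. Its real and imaginary parts span $\mathcal P_k$ modulo $\mathcal Q$.

The columns chosen so far are a basis of the $H$-invariant subspace $\mathcal W=\mathcal Q\oplus\bigoplus_{k\notin M}\mathcal P_k$. Modulo $\mathcal W$, the remaining $b_i$ are the vectors $f_k,f_k'$ with $k\in M$, which form a basis. Give all these outputs the eigenvalue $\lambda=-2r-1$. Since $\lambda I-H$ is invertible on $\mathcal X/\mathcal W$, their vectors (6) complete a basis of $\mathcal X$. Lemma 2 gives a solution with $A_F$ diagonalizable. ∎

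## 7 The case of Jordan chains

### 7.1 Problems 1A, 2A and 3A

**Theorem 5.** *Problems 1A, 2A and 3A are NP-hard at depth 2. This holds for minimal, square, minimum-phase systems with real zeros and all $\nu_i=1$.*

*Proof.* Let $\mathcal X=\bigoplus_{k=1}^r\mathcal X^k$, where $\mathcal X^k$ has the basis $f_k,f_k',g_k,g_k'$. On $\mathcal X^k$ put $H=-kI+S$, where $Sf_k=f_k'$ and $S$ annihilates the other three basis vectors. The outputs are as follows.

| Outputs | $b_i$ |
|---|---|
| one for each $\alpha$ | $\sum_{k:\,\alpha\in\tau_k}f_k$ |
| one for each $\beta$ | $\sum_{k:\,\beta\in\tau_k}f_k'$ |
| $d(\gamma)-1$ for each $\gamma$ | $\sum_{k:\,\gamma\in\tau_k}g_k$ |
| $d(\gamma)-1$ more for each $\gamma$ | $\sum_{k:\,\gamma\in\tau_k}g_k'$ |

There are $p=2r$ outputs. Let $\Lambda_i=\{\lambda_i\}$ with $\lambda_i=-r-i$, and let $\Lambda_0$ contain each of $-1,\dots,-r$ twice. By Lemma 6 no $\lambda_i$ can be hidden, so the three problems coincide on this instance.

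*From a solution to a matching.* By Lemma 6, $\mathcal N=\bigoplus_k\mathcal N^k$, where each $\mathcal N^k\subset\mathcal X^k$ is an invariant plane. By (1) and (7), there are vectors $x_i\in\mathcal G_i$ forming a basis of $\bigoplus_k\mathcal X^k/\mathcal N^k$.

Expand their determinant along the $r$ pairs of rows. Some term is nonzero. Thus we can assign two outputs to each $k$, using each output once, so that the $k$-th components of their vectors form a basis of $\mathcal X^k/\mathcal N^k$. An output assigned to $k$ must belong to an element of $\tau_k$.

Suppose that the output of $\beta$ is assigned to $k$. Then $f_k'\notin\mathcal N^k$, so $S$ induces a nonzero map on the plane $\mathcal X^k/\mathcal N^k$. Its kernel is a line containing the classes of $f_k'$, $g_k$ and $g_k'$. The other output assigned to $k$ must therefore be that of $\alpha\in\tau_k$.

Consequently the outputs of $T_1\cup T_2$ fill a set $M$ of $q$ indices, whose triples cover $T_1\cup T_2$. Each $k\notin M$ receives two outputs of the element $\gamma\in\tau_k$. Since $\gamma$ has $2(d(\gamma)-1)$ outputs, exactly one triple containing $\gamma$ has its index in $M$. So $M$ is a perfect matching.

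*From a matching $M$ to a solution.* Take $\mathcal N^k=\operatorname{span}\{g_k,g_k'\}$ for $k\in M$, and $\mathcal N^k=\operatorname{span}\{f_k,f_k'\}$ otherwise. Consider the vectors $(\lambda_iI-H)^{-1}b_i$ modulo $\mathcal N$.

For $k\in M$, those of $\alpha,\beta\in\tau_k$ form an invertible triangular matrix in the basis $f_k,f_k'$. For each $\gamma$, its first $d(\gamma)-1$ outputs give the square Cauchy matrix $[1/(\lambda_i+k)]$ in the vectors $g_k$ with $k\notin M$ and $\gamma\in\tau_k$. Its other outputs do the same for the $g_k'$. We obtain a basis of $\mathcal X/\mathcal N$, and Lemma 2 applies. ∎

### 7.2 Problems 1B, 2B, 3B and 1C

Now let $\mathcal X=\bigoplus_{k=1}^r\mathcal X^k$, where $\mathcal X^k$ has the basis $f_k,g_k,h_k$. On $\mathcal X^k$ put
$$H=-kI+S,\qquad Sf_k=g_k,\quad Sg_k=h_k,\quad Sh_k=0 .$$
There is one output for each of the $p=3q$ elements:
$$b_\alpha=\sum_{k:\,\alpha\in\tau_k}f_k,\qquad b_\beta=\sum_{k:\,\beta\in\tau_k}g_k,\qquad b_\gamma=\sum_{k:\,\gamma\in\tau_k}h_k. \tag{8}$$

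**Lemma 7.** *If $\mathcal N$ is $H$-invariant and some vectors $x_i\in\mathcal G_i$, one for each output, form a basis of $\mathcal X/\mathcal N$, then a perfect matching exists. Conversely, if $M$ is a perfect matching, the $b_i$ form a basis modulo $\mathcal N_M=\bigoplus_{k\notin M}\mathcal X^k$.*

*Proof.* Write $\mathcal N=\bigoplus_k\mathcal N^k$, and let $M=\{k:\mathcal N^k\ne\mathcal X^k\}$. Every proper invariant subspace of $\mathcal X^k$ lies in $\operatorname{span}\{g_k,h_k\}$. So the coordinates along $f_k$, $k\in M$, define a surjection $\mathcal X/\mathcal N\to\mathbb R^M$. It annihilates all $x_\beta$ and $x_\gamma$, hence $|M|\le q$.

No $x_i$ lies in $\mathcal N$, so every element belongs to a triple indexed by $M$. Thus $M$ is a perfect matching. The converse is immediate from (8). ∎

**Theorem 6.** *Problems 1B, 2B and 1C are NP-hard at depth 3. This holds for minimal, square, minimum-phase systems with triple real zeros and all $\nu_i=1$. Problem 3B is NP-hard at depth 3 for minimal square systems with one conjugate pair assigned to each output.*

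*Proof.* For the first three problems take $\nu_i=1$ and, in case B, $\Lambda_i=\{\lambda\}$ with $\lambda=-r-1$. By (1) and (7), a solution satisfies the hypothesis of Lemma 7. Conversely, given a perfect matching $M$, the vectors $(\lambda I-H)^{-1}b_i$ form a basis modulo $\mathcal N_M$, and Lemma 2 applies.

For Problem 3B, use the state space $\mathcal X\oplus\mathbb R^p$ with
$$H'=\operatorname{diag}(H,I_p),\qquad b_i'=(b_i,e_i),\qquad \Lambda_i=\{\lambda,\bar\lambda\},\quad\lambda=-r-1+\imath .$$

In a solution, stability forces $\mathcal N\subseteq\mathcal X$. By (7), $\mathcal X_i\subseteq(\mathcal N+\mathcal G_i)\oplus\operatorname{span}\{e_i\}$. The coordinate along $e_i$ vanishes on every $\mathcal X_j$ with $j\ne i$, so by (1) it does not vanish on $\mathcal X_i$. Hence $\Lambda_i(F)$ is nonempty and, being self-conjugate, equals $\Lambda_i$.

The plane $\mathcal X_i/\mathcal N$ thus has a basis $(x_i,0),(x_i',e_i)$ with $x_i\in\mathcal G_i$. By (1) the $x_i$ form a basis of $\mathcal X/\mathcal N$, and Lemma 7 gives a perfect matching.

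Conversely, let $M$ be a perfect matching and put $\chi(s)=(s-\lambda)(s-\bar\lambda)$. We have $(\lambda I-H')^{-1}=(\bar\lambda I-H')\chi(H')^{-1}$. So the real and imaginary parts of $(\lambda I-H')^{-1}b_i'$ span the same plane as
$$(H'-I)\chi(H')^{-1}b_i'=\big((H-I)\chi(H)^{-1}b_i,\ 0\big)
\quad\text{and}\quad
\chi(H')^{-1}b_i'=\big(\chi(H)^{-1}b_i,\ e_i/\chi(1)\big).$$
The vectors of the first kind form a basis of $\mathcal X/\mathcal N_M$. Those of the second kind complete it to a basis of $(\mathcal X\oplus\mathbb R^p)/\mathcal N_M$, and Lemma 2 applies. ∎

**Remark 2.** Non-real Jordan blocks of size two are just as hard as real ones of size three. Regard $\mathcal X^k=\mathbb Cf_k\oplus\mathbb Cg_k$ as a real space, with $H=(-k+\imath)I+S$, $Sf_k=g_k$ and $Sg_k=0$. As in (8), give each $\alpha$ two outputs, built from the $f_k$ and the $\imath f_k$. Build $b_\beta$ from the $g_k$ and $b_\gamma$ from the $\imath g_k$.

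Every proper invariant subspace of $\mathcal X^k$ lies in $\mathbb Cg_k$. The surjection in Lemma 7 is now onto $\mathbb C^M$, which gives $2|M|\le2q$. The rest of both proofs is unchanged, at depth $\infty$. The boundary for these four problems thus lies exactly after real elementary divisors of degree two.

### 7.3 Consequences for dimension conditions

Call a *dimension test* a family of inequalities that all hold exactly when a problem is solvable. We require the inequalities to have labels of polynomial length, and each to be checkable in polynomial time from its label and the data. The conditions of [1] for real zeros have this form, with subsets of modes or of outputs as labels. There may be exponentially many inequalities.

**Corollary 1.** *Unless NP = coNP, none of the problems in Theorems 4–6 has a dimension test at the stated depth.*

*Proof.* A violated inequality would certify unsolvability. This would place an NP-hard problem in coNP. ∎

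For Problem 1C there is also an obstruction that needs no assumption from complexity theory.

**Example 1.** Take the system (8) with $q=2$ and
$$\tau_1=(\alpha_1,\beta_1,\gamma_1),\quad \tau_2=(\alpha_1,\beta_2,\gamma_2),\quad \tau_3=(\alpha_2,\beta_1,\gamma_2),\quad \tau_4=(\alpha_2,\beta_2,\gamma_1).$$
It has 12 states and triple zeros at $-1,\dots,-4$. Order its outputs as $\alpha_1,\alpha_2,\beta_1,\beta_2,\gamma_1,\gamma_2$. No two triples are disjoint, so by Lemmas 6 and 7 Problem 1C is unsolvable for $\nu=(1,1,1,1,1,1)$.

It is solvable for $\nu'=(2,0,1,1,1,1)$. Hide $\mathcal N=\mathcal X^3\oplus\mathcal X^4$, and give the last four outputs the eigenvalue $-5$. Their vectors (6) span $\operatorname{span}\{g_1,h_1,g_2,h_2\}$ modulo $\mathcal N$. Give $\alpha_1$ the eigenvalues $-5$ and $-6$. The coordinates of its two vectors along $f_1,f_2$ form a Cauchy matrix, so they complete the basis. Hiding $\mathcal X^1\oplus\mathcal X^2$ instead solves the problem for $\nu''=(0,2,1,1,1,1)$.

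Since $\nu=(\nu'+\nu'')/2$, every linear inequality satisfied by $\nu'$ and $\nu''$ is satisfied by $\nu$. The conditions of [1] for Problem 1C are linear in $\nu$. No redefinition of their subspaces in terms of the system can therefore make them necessary and sufficient here.

## Concluding remarks

The number of real columns in a hidden block accounts for the thresholds of Problems 1B–3B and 1C. Single columns lead to Rado's theorem, pairs lead to matroid parity, and triples encode three-dimensional matching. Prescribing the hidden spectrum, or letting the outputs choose among complex zeros under exact counts, makes pairs hard already. Problem 3C escapes because it is always safe to hide all of $\mathcal V_g^\star$.

Our reductions use repeated zeros and a growing number of outputs. We have not determined the complexity of Problem 2C when all zeros are simple, nor that of the hard problems for a fixed number of outputs.

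## References

[1] E. Garone, L. Ntogramatzidis, F. Padula, A structural approach to state-to-output decoupling, arXiv:1611.10026, 2016.

[2] B. C. Moore, On the flexibility offered by state feedback in multivariable systems beyond closed loop eigenvalue assignment, *IEEE Trans. Automat. Control* 21, 1976.

[3] L. Ntogramatzidis, J.-F. Trégouët, R. Schmid, A. Ferrante, A structural solution to the monotonic tracking control problem, arXiv:1412.1868, 2014.

[4] R. Rado, A theorem on independence relations, *Quart. J. Math.* 13, 1942.

[5] F. Padula, A. Ferrante, L. Ntogramatzidis, New geometric results in eigenstructure assignment, arXiv:1910.10867, 2019.

[6] V. Blondel, J. N. Tsitsiklis, NP-hardness of some linear control design problems, *SIAM J. Control Optim.* 35, 1997.

[7] M. Fu, Pole placement via static output feedback is NP-hard, *IEEE Trans. Automat. Control* 49, 2004.

[8] J. Löfberg, Static output-feedback stabilization is NP-hard, arXiv:2609.16886, 2026.

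[9] A. A. Ahmadi, A. Chaudhry, I. Narang, Y. Tang, Complexity of output feedback stabilization, arXiv:2609.20636, 2026.

[10] H. Bart, L. G. Kroon, Factorization and job scheduling: a connection via companion based matrix functions, *Linear Algebra Appl.* 248, 1996.

[11] J. K. Lenstra, D. B. Shmoys, É. Tardos, Approximation algorithms for scheduling unrelated parallel machines, *Math. Programming* 46, 1990.

[12] H. L. Trentelman, A. A. Stoorvogel, M. Hautus, *Control Theory for Linear Systems*, Springer, 2001.

[13] B. C. Moore, A. J. Laub, Computation of supremal (A,B)-invariant and controllability subspaces, *IEEE Trans. Automat. Control* 23, 1978.

[14] H. Kimura, Pole assignment by gain output feedback, *IEEE Trans. Automat. Control* 20, 1975.

[15] L. Lovász, On determinants, matchings, and random algorithms, in *Fundamentals of Computation Theory*, Akademie-Verlag, 1979.

[16] L. Lovász, The matroid matching problem, in *Algebraic Methods in Graph Theory*, North-Holland, 1981.

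[17] H. N. Gabow, M. Stallmann, An augmenting path algorithm for linear matroid parity, *Combinatorica* 6, 1986.

[18] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum, 1972.
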